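# A Short Proof that Constrained Edit State Machines Strictly Generalize Pair-HMMs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Probabilistic edit similarities between strings are commonly computed by pair-Hidden Markov Models (pair-HMMs). Boyer, Gandrillon, Habrard, Pellerin and Sebban extended these models to constrained state machines, whose transitions may test the input string. Their main theorem says that the extension is strict, for conditional and for joint edit matrices. How little is needed to prove it? We show that one inequality suffices: a pair-HMM is never more likely to erase *aaa* than to erase *aa*. A machine with two states and one regular constraint violates this inequality. The argument treats both kinds of matrices at once, holds over every alphabet, and uses no earlier result.

## 1 Introduction

A stochastic edit model scores a pair of strings by adding up the probabilities of all the ways to rewrite the first into the second. The simplest models use a single matrix of edit probabilities, either joint [7] or conditional [6]. Pair-HMMs [4] attach one matrix to each state of a Markov chain, and conditional random fields allow arbitrary features of the strings [5]. The *constrained state machines* (CSMs) of Boyer et al. [2] keep one matrix per state, but let each transition depend on a test on the input.

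Theorem 1 of [2] states that CSMs strictly generalize pair-HMMs, in the conditional and in the joint setting. The inclusion is immediate. For strictness, [2] gives two arguments, which are the only earlier ones we know of.

The first observes that a constraint may test membership in a non-regular language. This leaves a step open, because such a test need not affect the probabilities: a one-state CSM is a pair-HMM whatever its constraint. The second, given for Proposition 1 of [2], shows that even a regular constraint can escape pair-HMMs. It lists five edit scripts for each of two string pairs, shows that certain backward probabilities equal one, and then analyzes the possible first and second operations. It applies to conditional matrices over at least two letters.

We replace both arguments by a single one. The point is to take the output string empty. Only one edit script then remains, so there are no alignments to enumerate and no cases to distinguish. The only property of the pair-HMM's edit matrices that is used is that their entries lie in $[0,1]$, which is why one proof serves both settings. The conclusion is also slightly stronger than in [2]: a regular constraint suffices in the joint setting too, and so does a one-letter alphabet.

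Some ingredients are borrowed. The proof of the inclusion is that of [2], and our parity test is the example of a global constraint given in Section 3.1 of that paper, where it is not used for a separation. Defeating a locally normalized model with two inputs that share a prefix is the idea behind the label bias arguments of Smith and Johnson [8] and Andor et al. [1, Section 3], whose example is attributed to Collins. Those arguments concern tagging models, and we do not rely on their results.

Section 2 fixes the notation and Section 3 recalls the model. Section 4 proves the theorem, and then adds three complements on constraints that see only the letters already read.

## 2 Definitions and Notations

Let $\Sigma$ be a nonempty finite alphabet, and let $\lambda$ denote both the empty symbol and the empty string. An *edit operation* is a pair $(y|x)$ of elements of $\Sigma\cup\{\lambda\}$, not both empty. It reads $x$ and writes $y$. It is a *deletion* when $y=\lambda$ and an *insertion* when $x=\lambda$. We write $E$ for the set of edit operations.

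**Definition 1** *An edit matrix is a map $\delta:E\to[0,1]$. It is conditional if*

$$\sum_{y\in\Sigma\cup\{\lambda\}}\delta(y|x)+\sum_{y\in\Sigma}\delta(y|\lambda)=1\quad\text{for every }x\in\Sigma,\tag{1}$$

*and joint if*

$$\sum_{e\in E}\delta(e)=1.\tag{2}$$

**Definition 2** *An edit script from $X$ to $Y$ is a sequence of edit operations that, taken in order, read $X$ and write $Y$. The set of these scripts is $S(Y|X)$.*

In particular, $S(\lambda|X)$ contains a single script, which deletes the letters of $X$ one by one. We say that it *erases* $X$.

## 3 Constrained State Machines

### 3.1 General Framework

The model is that of [2, Definitions 4 and 5].

**Definition 3** *A constraint $c$ is a finite set of boolean functions on $\Sigma^*\times\mathbb N$, exactly one of which is true at each pair $(X,t)$. We call that function active and denote it by $c[X,t]$.*

**Definition 4** *A CSM consists of a finite set $Q$ of states, an initial distribution $\pi$ on $Q$ and, for each state $q$:*

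- *an edit matrix $\delta_q$;*
- *a constraint $c_q$;*
- *for each $f\in c_q$, a probability distribution $T(\cdot\,|q,f)$ on $Q$.*

*The CSM is conditional (resp. joint) if all its matrices are.*

### 3.2 The Probability Computed by a CSM

In state $q$, the machine performs an operation weighted by $\delta_q$. It then changes state according to $T(\cdot\,|q,c_q[X,t])$, where $t$ is the number of letters of the input $X$ read so far. Thus $p(\lambda|\lambda)=1$, and otherwise

$$p(Y|X)=\sum_{e_1\cdots e_n\in S(Y|X)}\ \sum_{q_1,\dots,q_n\in Q}\pi(q_1)\prod_{i=1}^{n}\delta_{q_i}(e_i)\prod_{i=1}^{n-1}T\big(q_{i+1}\,|\,q_i,c_{q_i}[X,t_i]\big),\tag{3}$$

where $t_i$ is the number of letters read by $e_1\cdots e_i$. We keep the notation $p(Y|X)$ in the joint setting. Two machines are *equivalent* if they define the same function $p$.

Formula (3) is the forward recursion of [2] written out, with the transition after the last operation summed to one. The backward recursion of [2] uses position $t_i+1$ after an insertion. This makes no difference to any of our separations, since the machines that witness them never insert.

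## 4 Expressiveness of CSMs and Pair-HMMs

A *pair-HMM* is given by the same data as a CSM, except that it has no constraints and each state $q$ has a single transition distribution $T(\cdot\,|q)$. Its function $p$ is (3) with transition factors $T(q_{i+1}|q_i)$.

**Definition 5** *A constraint is regular if each of its boolean functions is a test of membership in a regular language.*

The string tested will be either the whole input or the prefix read so far. Both are allowed in [2]. The following statement contains Theorem 1 and Proposition 1 of [2].

**Theorem 1** *Over any alphabet, with conditional (resp. joint) matrices, CSMs strictly generalize pair-HMMs. More precisely, every pair-HMM is equivalent to a CSM with regular constraints, and some CSM with two states and one regular constraint is equivalent to no pair-HMM.*

**Proof 1** A pair-HMM becomes an equivalent CSM when every state is given the constraint whose only function is always true.

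For strictness, fix $a\in\Sigma$. In any pair-HMM, put $d_q=\delta_q(\lambda|a)\in[0,1]$. Only one script erases a given string, so

$$p(\lambda|aaa)=\sum_{q,r}\pi(q)\,d_q\,T(r|q)\,d_r\underbrace{\sum_s T(s|r)\,d_s}_{\le 1}\ \le\ \sum_{q,r}\pi(q)\,d_q\,T(r|q)\,d_r=p(\lambda|aa).\tag{4}$$

Now take the CSM with a state $D$ that only deletes and a state $K$ that only copies:

$$\delta_D(\lambda|x)=\delta_K(x|x)=\kappa\quad\text{for all }x\in\Sigma,$$

all other entries being zero. These matrices satisfy (1) for $\kappa=1$ and (2) for $\kappa=1/|\Sigma|$. The machine starts in $D$. Both states carry the regular constraint $\{f,\neg f\}$, where $f(X,t)$ means "$|X|$ is odd". The next state is $D$ if $f$ holds and $K$ otherwise.

On input $aaa$ the machine stays in $D$, so $p(\lambda|aaa)=\kappa^3>0$. On input $aa$ its second state is $K$, which cannot delete, so $p(\lambda|aa)=0$. This violates (4). □

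The proof of the main theorem is now complete. We make three remarks on it.

1. Two states are necessary. With one state, every transition probability is $1$, so the CSM is equivalent to a pair-HMM.
2. The witness is properly normalized. Each input $X$ has exactly one output of nonzero weight, and that weight is $\kappa^{|X|}$. We obtain a distribution on outputs for each $X$ in the conditional setting, and a distribution on pairs for each input length in the joint setting.
3. The conditional witness cannot even be approximated. By (4), every pair-HMM differs from it by at least $1/2$ on $p(\lambda|aa)$ or on $p(\lambda|aaa)$.

The parity test looks at the whole input, whereas the two arguments of [2] use *prefix constraints*, whose value at $(X,t)$ depends only on $x_1\cdots x_t$. The theorem does not require this restriction, but the same machine handles it after a change of test. Write $C_f$ for the machine of Proof 1 with an arbitrary boolean function $f$. It erases its input only by performing every operation in $D$, so

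$$p_{C_f}(\lambda|X)=\begin{cases}\kappa^{|X|}&\text{if }f(X,t)\text{ holds for all }1\le t<|X|,\\ 0&\text{otherwise.}\end{cases}\tag{5}$$

In the next two propositions, $a$ and $b$ are distinct letters of $\Sigma$. The first uses a test on the last letter read, as Proposition 1 of [2] does.

**Proposition 1** *Let $f(X,t)$ mean "$x_1\cdots x_t$ ends in $a$". The conditional machine $C_f$ is equivalent to no pair-HMM.*

**Proof 2** By (5), $C_f$ has $p(\lambda|b)=p(\lambda|aa)=1$ and $p(\lambda|ba)=0$. In a pair-HMM, $p(\lambda|b)=1$ forces $\delta_q(\lambda|b)=1\ge\delta_q(\lambda|a)$ whenever $\pi(q)>0$. The terms of $p(\lambda|ba)$ and $p(\lambda|aa)$ differ only in this first edit factor. Hence $p(\lambda|ba)\ge p(\lambda|aa)$, which fails for $C_f$. □

The second supplies the step left open in the non-regularity argument of [2]. It also covers a common variant of pair-HMMs, not used in [2], in which a run takes a transition after its last operation and is then weighted by a stopping probability $\tau(q)$ of the state reached.

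**Proposition 2** *Let $f(X,t)$ mean "$x_1\cdots x_t$ contains at least as many $a$'s as $b$'s". In either setting, $C_f$ is equivalent to no pair-HMM, even one with stopping probabilities.*

**Proof 3** Consider the language $L=\{X: p(\lambda|X)>0\}$. For a pair-HMM, $L$ is accepted by a nondeterministic automaton on $Q$. Its initial states are those with $\pi(q)>0$, and it has an edge from $q$ to $r$ labeled $x$ when $\delta_q(\lambda|x)T(r|q)>0$. All states accept, or those with $\tau(q)>0$ if stopping probabilities are present. So $L$ is regular.

For $C_f$, formula (5) gives $a^mb^n\in L$ if and only if $n\le m+1$. For $m<m'$, the suffix $b^{m+2}$ therefore distinguishes $a^m$ from $a^{m'}$. A deterministic automaton for $L$ would need a different state for each $a^m$, so $L$ is not regular. □

Giving $C_f$ itself positive stopping probabilities does not change $L$. For instance, halving $\kappa$ and taking $\tau=1/2$ turns the joint witness into a probability distribution on all string pairs, and the separation persists.

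Finally, Proposition 1 has no joint analogue. This explains why Proof 1, which treats both settings with one regular constraint, has to look beyond the prefix. The construction is the standard state splitting that turns a probabilistic automaton into an HMM (see [3]).

**Proposition 3** *With $p$ defined by (3), every joint CSM whose constraints are regular prefix constraints is equivalent to a joint pair-HMM.*

**Proof 4** Take the product of deterministic automata for all the tests, with initial state $r_0$. Its state $r$ after a prefix determines the active function $c_q[r]$ of every constraint. Let $r\cdot e$ be the state reached from $r$ on the letter read by $e$, with $r\cdot e=r$ for an insertion.

The pair-HMM has states $(q,r,e)$, with $r$ reachable, and such a state performs $e$ with probability one. Set

$$\pi'(q,r_0\cdot e,e)=\pi(q)\,\delta_q(e),\qquad T'\big((q',r\cdot e',e')\,\big|\,(q,r,e)\big)=T(q'|q,c_q[r])\,\delta_{q'}(e'),$$

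and let all other values be zero. These are probability distributions by (2). The term of (3) indexed by $e_1\cdots e_n$ and $q_1,\dots,q_n$ equals the weight of the run through the states $(q_i,\ r_0\cdot e_1\cdots e_i,\ e_i)$. Every run of nonzero weight has this form, so the two sums agree. □

## 5 Conclusion

The strict inclusion of pair-HMMs in CSMs follows from the inequality $p(\lambda|aaa)\le p(\lambda|aa)$, which holds in every pair-HMM and fails in a two-state CSM with a regular constraint. Looking only at the empty output removes both the analysis of edit scripts and the appeal to non-regular languages. Over at least two letters, the same machine also settles the case of prefix constraints: regular ones add expressive power with conditional matrices, while non-regular ones are needed with joint matrices.
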